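\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\def\bR{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\E{{\rm E}}
\def\tE{\widetilde{\rm E}}
\def\mean{{\rm mean}}
\def\eps{\varepsilon}

\begin{document}

\title{Optimality among all valid procedures for generalized estimating equations with bounded stochastic covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider clustered data for which only the conditional mean given the past is modelled. We assume bounded covariates, a fixed cluster size, a bounded conditional moment of order above two and uniformly nonsingular conditional covariances, but no stationarity. For any countable family of statistics, we construct a working covariance whose quasi-likelihood satisfies Le Cam's third lemma for these statistics, under every law of the model. Consequently, given countably many estimators of any form, a single GEE has asymptotically at least the information of each of them wherever that estimator is valid, in a locally uniform sense. We also show that a valid estimator can attain the quasi-score bound only if the optimal weights can be forecast in mean square, in which case a GEE attains it.
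\end{abstract}

\section{Motivation}

The generalized estimating equations (GEEs) of Liang and Zeger (1986) require a correct model for the mean only. Their optimality theory, presented in Heyde (1997), compares estimating functions that are linear in the residuals. The best one is the quasi-score, which uses the true conditional covariances. Balan et al.\ (2010) and, for stochastic covariates, Dumitrescu and Schiopu-Kratina (2017, 2020) showed that a GEE is asymptotically as good as the quasi-score when the difference between the working and the true correlation tends to zero. This is condition $(A_1)$ of the 2017 paper.

Two questions remain. First, the true correlation may be any function of the whole past, and it is not clear what can be achieved when $(A_1)$ is out of reach. Second, the theory does not explain why one should use a martingale estimating equation at all, rather than a nonlinear method that looks at the entire sample.

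For independent data and for Markov chains, the two questions are answered together. The quasi-score bound holds for all regular estimators (Chamberlain, 1987; Wefelmeyer, 1996), and it can be attained (Robinson, 1987; Wefelmeyer, 1996; Jiang et al., 2007). Recent convolution theorems cover stationary moment restriction models (arXiv:2612.30007) and stable adaptive experiments (Shen et al., 2026). All these bounds are functionals of the true law, and they cannot rank two estimators that both miss them. Our aim is to compare GEEs with arbitrary procedures, whether or not the covariances can be learned.

\section{Our contribution}

All results are under the assumptions of Section \ref{model}: a smooth mean with bounded covariates, a fixed cluster size, a bounded conditional moment of order $r>2$, and conditional covariances bounded below. Apart from this, the covariates and the conditional laws may depend on the past in any way.

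The main result is Theorem \ref{main}. Le Cam's third lemma obtains the limit law of a statistic under a local alternative by weighting with the likelihood ratio. We show that, for any countable family of statistics, the working covariance can be chosen so that the \emph{quasi}-likelihood ratio has this property, with alternatives that belong to the model. The working covariance depends only on past data, the same one serves for all laws, and it need not approach the true covariance. Classical lower bound arguments can then be run with the information of a GEE in place of the unknown efficient information.

We draw three consequences.
\begin{enumerate}
\item Given countably many estimators, one GEE has asymptotically at least the information of each of them, in the Loewner order, wherever that estimator is valid. If the normalized information of the GEE converges to a constant, the competitor is asymptotically the GEE estimator plus independent noise (Corollary \ref{est}).
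\item Under a nondegenerate design, and without any such convergence, honest convex confidence regions asymptotically contain the Wald ellipsoids of a GEE, up to a scale factor that tends to one with the confidence level (Corollary \ref{reg}).
\item On classes of laws whose normalized quasi-score information has a nonsingular limit, an averaged form of $(A_1)$ is necessary for \emph{any} valid estimator to be efficient. It is also sufficient for a GEE to be efficient (Theorem \ref{adapt}). In an example with an unknown sequence of correlations, the condition says that the set of possible sequences has packing dimension zero (Proposition \ref{dim}).
\end{enumerate}

Validity, defined in Section \ref{model}, refers to the whole martingale model. Methods whose justification needs independent clusters or symmetric errors are therefore not among the competitors. The GEE depends on the countable family, and we show that this is unavoidable. Our construction is an existence proof, not a practical algorithm.

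Under a misspecified covariance, the closest results we know compare linear estimating functions for independent clusters. Qu et al.\ (2000) combine finitely many of them, and Young and Shah (2024) select the best in a parametric family. For i.i.d.\ data, Klaassen (1987) showed that efficient estimation requires the efficient influence function to be estimable, and Theorem \ref{adapt} is in that spirit. Clerico (2024, 2026) proved that every e-process for a conditional mean is dominated by a betting martingale. That martingale depends on the hypothesis and on the test, and does not provide an estimating equation.

The proof combines two known ideas. One is superhedging by backward induction, as in Bouchard and Nutz (2015) and in Clerico's work. It attaches predictable linear coefficients to any bounded statistic. The other is defensive forecasting (Levin, 1976; Vovk et al., 2005; see also Foster and Vohra, 1998), which produces forecasts that pass prescribed checks. We forecast the covariance, and use the hedging coefficients of the competitors as checks. The main estimate shows that the squares of these coefficients have a nearly bounded sum. This makes the forecasting error negligible on the scale of local alternatives.

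\section{Model assumptions}
\label{model}

We observe $(X_i,y_i)$, $i\ge1$. The covariate $X_i$ lies in a Borel subset $\mathcal X$ of a Euclidean space, and the response $y_i$ lies in a Borel set $\mathcal Y\subset\bR^m$. Let $\cF_{i-1}$ be the universal completion of $\sigma(X_1,y_1,\ldots,X_{i-1},y_{i-1},X_i)$. A \emph{predictable statistic} at time $i$ is an $\cF_{i-1}$-measurable function that does not depend on the unknown law. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. Inequalities between symmetric matrices are in the Loewner order, and a scalar term in them stands for a multiple of $I$.

The parameter set $\cT\subset\bR^p$ is bounded, open and convex. The mean $\mu:\mathcal X\times\cT\to\bR^m$ is Borel, with derivative $D(x,\beta)=\partial\mu(x,\beta)/\partial\beta^T$. We assume throughout that

\medskip
$(M_1)$ $\mu$ has three continuous derivatives in $\beta$, and $\mu$ and these derivatives are bounded on $\mathcal X\times\cT$;

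$(M_2)$ for some $c_0>0$, $\|\mu(x,b)-\mu(x,b')\|\ge c_0\|D(x,\beta)(b-b')\|$ for all $x\in\mathcal X$ and $b,b',\beta\in\cT$.

\medskip\noindent
Both hold for a generalized linear model with bounded covariates whose mean function is $C^3$ with positive derivative. This includes linear, log-linear, logistic and probit regression. We put $\mu_i(\beta)=\mu(X_i,\beta)$ and $D_i(\beta)=D(X_i,\beta)$.

Fix $r>2$. For an integer $K\ge1$, let $\cN_K$ be the set of laws $\nu$ on $\mathcal Y$ with
$$\int\|y\|^r\,d\nu\le K,\qquad {\rm Cov}(\nu)\ge K^{-1}I.$$
Let $\cM_K(\beta)$ be the set of laws of the data under which, for each $i$ and almost surely, the conditional law $\nu_i$ of $y_i$ given $\cF_{i-1}$ belongs to $\cN_K$ and has mean $\mu_i(\beta)$. The true covariance $\Sigma_i={\rm Cov}(\nu_i)$ then satisfies $K^{-1}I\le\Sigma_i\le KI$. The value of $K$ is unknown. Since the covariance is concave in $\nu$, the set $\cN_K$ is convex. So is $\cM_K(\beta)$, because conditional laws under a mixture are mixtures of conditional laws.

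A \emph{rule} is a sequence of symmetric predictable statistics $S_i\ge\ell_i^{-1}I$, where $\ell_i=2+\log\log(i+2)$. Its estimating function is
\begin{equation}
g_n(b)=\sum_{i=1}^nD_i(b)^TS_i^{-1}(y_i-\mu_i(b)).\label{gee}
\end{equation}

\begin{remark}
{\rm In the notation of Dumitrescu and Schiopu-Kratina (2017), \eqref{gee} is the GEE with $\mathcal R_{i-1}^*(b)=A_i(b)^{-1/2}S_iA_i(b)^{-1/2}$. They also specify the marginal variances, which we do not. For binary logistic data the mean determines these variances, so there is no difference. In other cases, a variance specification can be included by appending the squared responses to $y_i$, provided that the enlarged model satisfies our assumptions.}
\end{remark}

We define
\begin{align*}
H_n(b)&=\sum_{i=1}^nD_i(b)^TS_i^{-1}D_i(b),&
M_n(b)&=\sum_{i=1}^nD_i(b)^TS_i^{-1}\Sigma_iS_i^{-1}D_i(b),\\
\overline H_n(b)&=\sum_{i=1}^nD_i(b)^T\Sigma_i^{-1}D_i(b),&
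G_n(b)&=\sum_{i=1}^nD_i(b)^TD_i(b).
\end{align*}
Here $\overline H_n\le KG_n$ is the information of the quasi-score. For every rule, and at every $b$,
\begin{equation}
\overline H_n-2H_n+M_n=\sum_{i=1}^nD_i^T(S_i^{-1}-\Sigma_i^{-1})\Sigma_i(S_i^{-1}-\Sigma_i^{-1})D_i\ge0.\label{loss}
\end{equation}

A sequence of laws $(P_n)$ is \emph{admissible} if $P_n\in\cM_K(\beta_n)$ for large $n$, with $K$ fixed and $\beta_n\to\beta\in\cT$. A constant sequence is a special case. The symbols $o_P$ and $O_P$ refer to $P_n$, and we drop the argument $\beta_n$. We put
$$\eps_i=y_i-\mu_i,\qquad\Delta_n=g_n/\sqrt n,\qquad J_n=H_n/n.$$
Some statements use the design condition

\medskip
$(D)$ $P_n(\lambda_{\min}(G_n)\ge\kappa n)\to1$ for some $\kappa>0$.

\medskip
Finally, we describe the competitors. A \emph{procedure} is a sequence $(T_n,\hat\eta_n)$ of Borel functions of the first $n$ observations. Here $T_n\in\bR^p$ is an estimator, and $\hat\eta_n$ takes values in a compact metric space, such as $[-\infty,\infty]^{\mathbb N}$. We say that $(T_n,\hat\eta_n)$ is \emph{valid at $(\beta,\eta)$ with variance $V>0$} if
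$$\sqrt n\,(T_n-\beta_n)\Rightarrow N(0,V)$$
under every admissible sequence for which $\beta_n\to\beta$ and $\hat\eta_n\to\eta$ in probability.

In words, normality must follow from the model once some observable quantities settle down. The author of the procedure chooses these quantities, and nothing is required when they do not converge. This is the form in which the martingale central limit theorem justifies sandwich standard errors, with $\hat\eta_n$ listing the estimated nuisance parameters and the factors of the sandwich. The use of sequences of laws excludes superefficiency. No linearity or smoothness is asked of $T_n$.

\section{Optimal Estimating Equations}
\label{optim}

Fix sets $\cT_n\subset\cT$ of $O(n^p)$ points such that every point of $\cT$ is within $1/n$ of $\cT_n$. For an admissible sequence and $h\in\bR^p$, let $b_n(h)$ be a point of $\cT_n$ nearest to $\beta_n+h/\sqrt n$.

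\begin{theorem}
\label{main}
Assume $(M_1)$ and $(M_2)$. For $n\ge1$ and $b\in\cT_n$, let $\xi_n(b)$ be a Borel function of the first $n$ observations, with values in a compact metric space $\mathcal Z$. Let $(S_i')$ be a given rule, with matrices $H_n'$ and $M_n'$. There exist a rule $(S_i)$ and estimators $\hat\beta_n$ such that the following hold for every admissible sequence $P_n\in\cM_K(\beta_n)$, whatever $K$ is.

(a) The sequence $(\Delta_n,J_n)$ is tight, $M_n=H_n+o_P(n)$, and
$$K^{-1}G_n-o_P(n)\le H_n\le\overline H_n+o_P(n),\qquad H_n\ge2H_n'-M_n'-o_P(n).$$

(b) Let $\hat J_n=H_n(\hat\beta_n)/n$. Under $(D)$, we have $P_n(g_n(\hat\beta_n)=0)\to1$ and
$$\sqrt n\,(\hat\beta_n-\beta_n)=J_n^{-1}\Delta_n+o_P(1),\qquad\hat J_n=J_n+o_P(1).$$
Condition $(D)$ holds if $\hat J_n$ tends in probability to a constant positive definite matrix.

(c) For every $h\in\bR^p$, with $b_n=b_n(h)$, there are laws $Q_n\in\cM_{4K}(b_n)$, for large $n$, with the following property. If $(\xi_n(b_n),\Delta_n,J_n)\Rightarrow(\xi,\Delta,J)$ under $P_n$ along a subsequence, then along that subsequence
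\begin{equation}
\E_{Q_n}f(\xi_n(b_n))\longrightarrow\E\left[f(\xi)\exp\left(h^T\Delta-\tfrac12h^TJh\right)\right]\label{third}
\end{equation}
for every continuous $f:\mathcal Z\to\bR$.
\end{theorem}

\begin{remark}
{\rm The limit $J$ may be random, and $\Delta$ need not be mixed normal. Since a countable product of compact metric spaces is compact and metrizable, $\xi_n$ can list countably many statistics. In particular, one rule can serve in both corollaries below. The rule $(S_i')$ is needed only in Section \ref{attain}.}
\end{remark}

\begin{corollary}
\label{est}
For any countable family of procedures, there is a GEE as in Theorem \ref{main} with the following properties. Let $(T_n,\hat\eta_n)$ be a member of the family that is valid at $(\beta,\eta)$ with variance $V$. Let $(P_n)$ be admissible, with $\beta_n\to\beta$ and $\hat\eta_n\to\eta$ in probability.

(a) Condition $(D)$ holds, and $\hat J_n\ge V^{-1}-o_P(1)$.

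(b) If $\hat J_n$ tends in probability to a constant $J$, then
$$\left(\sqrt n\,(\hat\beta_n-\beta_n),\ \sqrt n\,(T_n-\hat\beta_n)\right)\Rightarrow N(0,J^{-1})\otimes N(0,V-J^{-1}).$$
Moreover, $(\hat\beta_n,\hat J_n)$ is itself valid at every $(\beta,J)$ with $J>0$, with variance $J^{-1}$.
\end{corollary}

{\bf Proof.} Let $\xi_n(b)$ list $(\sqrt n(T_n-b),\hat\eta_n)$ for all the procedures, with $\bR^p$ compactified by one point. Let $(Z,\Delta,J)$ be a weak limit point of $(\sqrt n(T_n-\beta_n),\Delta_n,J_n)$ under $P_n$, and fix $h$.

Applying \eqref{third} along subsequences shows that $\hat\eta_n\to\eta$ in $Q_n$-probability. Since $(Q_n)$ is admissible, validity gives $\sqrt n(T_n-b_n)\Rightarrow N(0,V)$ under $Q_n$. By \eqref{third} again, $Z-h$ has law $N(0,V)$ under the weight $\exp(h^T\Delta-h^TJh/2)$. Hence, for all $s,h\in\bR^p$,
\begin{equation}
\E\exp\left(s^TZ+h^T\Delta-\tfrac12h^TJh\right)=\exp\left(s^Th+\tfrac12s^TVs\right).\label{mgf}
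\end{equation}
Taking $h=tu$ and $s=-tV^{-1}u$, we obtain
$$\E\exp\left(t\,u^T(\Delta-V^{-1}Z)+\tfrac12t^2u^T(V^{-1}-J)u\right)=1.$$
Let $t\to\infty$. By Fatou's lemma, $u^T(V^{-1}-J)u\le0$ a.s. Using all rational $u$, we get $J\ge V^{-1}$ a.s. This holds for every limit point, so $J_n\ge V^{-1}-o_P(1)$. Since $H_n\le KG_n+o_P(n)$, condition $(D)$ holds, and (a) follows from Theorem \ref{main}(b).

If $J$ is constant, \eqref{mgf} says that $(Z,\Delta)$ is centred normal, with covariances $V$ and $J$ and cross-covariance $I$. Then $J^{-1}\Delta$ and $Z-J^{-1}\Delta$ are independent, with the covariances stated in (b).

For the last assertion, take any admissible sequence with $\hat J_n\to J>0$. Then \eqref{third} with $f=1$ shows that $\Delta_n\Rightarrow N(0,J)$, and Theorem \ref{main}(b) applies. $\Box$

\medskip
The next result does not ask any information matrix to converge. Let $\alpha$ range over $\{1/2,1/3,\ldots\}$. Confidence regions $\cC_{n,\alpha}\subset\bR^p$, based on the first $n$ observations, are \emph{honest} if
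$$\limsup_nP_n(\beta_n\notin\cC_{n,\alpha})\le\alpha$$
for every $\alpha$ and every admissible sequence satisfying $(D)$. For competing regions, we assume that the events $\{b\in\cC_{n,\alpha}\}$ are Borel. With $a=\log(1/\alpha)$, define
\begin{align*}
\cE_n(t)&=\{b:\ n(b-\hat\beta_n)^T\hat J_n(b-\hat\beta_n)\le t\},\\
t_\alpha(J)&=\left(1+\frac1{a\lambda_{\min}(J)}\right)\left(2a+\log\det(I+aJ)\right),
\end{align*}
with $t_\alpha(J)=\infty$ for singular $J$. As $\alpha\to0$, $t_\alpha(J)/(2a)\to1$, uniformly on compact sets of positive definite matrices.

\begin{corollary}
\label{reg}
For any countable family of honest convex confidence regions, there is a GEE as in Theorem \ref{main} such that

(a) the ellipsoids $\cE_n(t_\alpha(\hat J_n))$ are honest;

(b) for each member $\cC_{n,\alpha}$ of the family, each admissible sequence satisfying $(D)$ and each $\epsilon\in(0,1)$, in terms of inner probability,
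$$\lim_{\alpha\to0}\liminf_{n\to\infty}P_n\Big(\cE_n\big(2(1-\epsilon)\log(1/\alpha)\big)\subset\cC_{n,\alpha}\Big)=1.$$
\end{corollary}

{\bf Proof.} Let $\xi_n(b)$ list $\lambda_{\min}(G_n(b))/n$ and all the indicators of $\{b\notin\cC_{n,\alpha}\}$. Assume $(D)$. By Theorem \ref{main}, $\hat h_n=\sqrt n(\hat\beta_n-\beta_n)$ is tight, and for some constant $C_1$ we have $C_1^{-1}I\le\hat J_n\le C_1I$ with probability tending to one.

(a) Every limit point $(\Delta,J)$ satisfies $\E\exp(h^T\Delta-h^TJh/2)=1$. We use the method of mixtures (see de la Pe\~na et al., 2004). Integrating over $h\sim N(0,aI)$ gives
$$\E\left[\det(I+aJ)^{-1/2}\exp\left(\tfrac12\Delta^T(J+a^{-1}I)^{-1}\Delta\right)\right]=1.$$
Also, $J+a^{-1}I\le[1+1/(a\lambda_{\min}(J))]J$. By Markov's inequality, the event $\Delta^TJ^{-1}\Delta\ge t_\alpha(J)$ has probability at most $\alpha$. The portmanteau theorem now gives (a).

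(b) Fix $h$. By \eqref{third}, $(Q_n)$ satisfies $(D)$, so $\limsup_nQ_n(b_n\notin\cC_{n,\alpha})\le\alpha$. Write $\|x\|_J^2=x^TJx$. The exponent in \eqref{third} is at least $-\|h-J^{-1}\Delta\|_J^2/2$. Applying \eqref{third} to the indicator of $\{b_n\notin\cC_{n,\alpha}\}$, we obtain
\begin{equation}
\limsup_nP_n\left(b_n(h)\notin\cC_{n,\alpha},\ \|h-\hat h_n\|_{\hat J_n}^2\le t\right)\le\alpha e^{t/2}.\label{point}
\end{equation}
Choose $\delta\in(0,1/3)$ with $(1-3\delta)^2(1-\delta)\ge1-\epsilon$, and put $t=2(1-\delta)a$. The bound in \eqref{point} is then $\alpha^\delta$.

Let $B(s)=\{h:\|h-\hat h_n\|_{\hat J_n}\le s\sqrt t\}$. Let $\Lambda$ be a $\delta\sqrt{t/C_1}$-net of the Euclidean ball of radius $(1+\sqrt{C_1})\sqrt t$ about $0$. By scaling, its cardinality $N$ can be taken independent of $t$. Suppose that $\|\hat h_n\|\le\sqrt t$, that the bounds on $\hat J_n$ hold, and that $b_n(h)\in\cC_{n,\alpha}$ for all $h\in\Lambda\cap B(1)$. The upper limit of the probability that this fails is at most
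$$N\alpha^\delta+\limsup_nP_n(\|\hat h_n\|>\sqrt t),$$
which tends to zero with $\alpha$.

In the norm $\|\cdot\|_{\hat J_n}$, each point of $B(1-\delta)$ is within $\delta\sqrt t$ of some $h\in\Lambda\cap B(1)$. For large $n$, it is therefore within $2\delta\sqrt t$ of $\sqrt n(b_n(h)-\beta_n)$. Comparing support functions, we see that the convex hull of the latter points contains $B(1-3\delta)$. By convexity, $\cE_n((1-3\delta)^2t)\subset\cC_{n,\alpha}$. $\Box$

\medskip
The proof of Theorem \ref{main} needs three lemmas. The first one moves the mean of a law without leaving the model.

\begin{lemma}
\label{tilt}
Let $\nu\in\cN_K$. Every law $\nu'$ with $1/2\le d\nu'/d\nu\le3/2$ belongs to $\cN_{2K}$. There is $\rho_K>0$, independent of $\nu$, such that for every $\|d\|\le\rho_K$ one of these laws has $\mean(\nu')=\mean(\nu)+d$.
\end{lemma}

{\bf Proof.} The moment bound is clear, and
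$${\rm Var}_{\nu'}(u^Ty)=\min_x\int(u^Ty-x)^2d\nu'\ge\tfrac12{\rm Var}_\nu(u^Ty).$$
Let $k(y)$ be $y{\bf 1}\{\|y\|\le\tau\}$ minus its $\nu$-mean, and let $A=\int y\,k(y)^Td\nu$. By the Cauchy--Schwarz inequality, $\|A-{\rm Cov}(\nu)\|\le K\tau^{1-r/2}$. Choose $\tau$ so that this bound is $1/(2K)$. Then $\|A^{-1}d\|\le2K\|d\|$, and the density $1+k(y)^TA^{-1}d$ has the required properties for $\|d\|\le1/(8K\tau)$. $\Box$

\medskip
The second lemma is the superhedging step. We write $\omega$ for a value of the first $i-1$ observations.

\begin{lemma}
\label{hedge}
Fix $n$, $K$, $b\in\cT$ and a Borel function $\phi$ of the first $n$ observations, with values in $[0,1]$. There are universally measurable functions $v_i\in[0,1]$ of the first $i$ observations, $0\le i\le n$, with $v_n=\phi$, and predictable statistics $c_i(\omega,x)\in\bR^m$, with the following property. If $\mu(x,b)$ is an interior point of $\{\mean(\nu):\nu\in\cN_K\}$, then for all $i\le n$, all $\omega$ and all $\nu\in\cN_K$,
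\begin{equation}
\int v_i(\omega,x,y)\,\nu(dy)\le v_{i-1}(\omega)+n^{-2}+c_i(\omega,x)^T\big(\mean(\nu)-\mu(x,b)\big).\label{super}
\end{equation}
If such an $x$ exists, then $\cM_K(b)$ is nonempty and $v_0\le\sup_{Q\in\cM_K(b)}\E_Q\phi$.
\end{lemma}

{\bf Proof.} A function is upper semianalytic if its strict upper level sets are analytic. We use the following facts from Bertsekas and Shreve (1978, Lemma 7.30 and Propositions 7.45, 7.47, 7.48 and 7.50). Bounded upper semianalytic functions include the bounded Borel functions and are universally measurable. Their class is stable under addition, under integration against a Borel kernel, and under a supremum over one variable ranging in a Borel set. Such a supremum is attained, within any $\epsilon>0$, by a universally measurable selection. Finally, universally measurable kernels determine a law on the product space.

Let $\mathcal A$ be the Borel set of pairs $(x,\nu)$ with $\nu\in\cN_K$ and $\mean(\nu)=\mu(x,b)$. If it is empty, there is nothing to prove. Otherwise define, backwards from $v_n=\phi$,
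$$v_{i-1}(\omega)=\sup_{(x,\nu)\in\mathcal A}\int v_i(\omega,x,y)\,\nu(dy).$$
These functions are upper semianalytic. Use $\epsilon$-optimal selections up to time $n$, and a fixed element of $\mathcal A$ afterwards. This gives $Q\in\cM_K(b)$ with $\E_Q\phi\ge v_0-n\epsilon$, which proves the last assertion.

Let $c_i(\omega,x)$ be the first vector, in an enumeration of $\mathbb Q^m$, for which \eqref{super} holds for all $\nu\in\cN_K$. Set it equal to $0$ if there is none. By the facts above, $c_i$ is universally measurable. The function
$$z\mapsto\sup\left\{\int v_i(\omega,x,y)\,\nu(dy):\ \nu\in\cN_K,\ \mean(\nu)=z\right\}$$
is concave on a bounded convex set. If $\mu(x,b)$ is interior to this set, the function has a supergradient there, and its value there is at most $v_{i-1}(\omega)$. Any rational vector close enough to the supergradient satisfies \eqref{super}. $\Box$

\medskip
The third lemma is the forecasting step. A \emph{check of length $n$} is a sequence $F=(F_1,\ldots,F_n)$ of maps, where $F_i$ sends a symmetric matrix $S\ge\ell_i^{-1}I$ to an $m\times m$ matrix of norm at most one. We require $F_i(S)$ to be continuous in $S$, and to be a predictable statistic for each $S$. Put $\gamma=\min(r-2,1)/16$. From now on, $C$ denotes constants that may depend on $K$ and $h$, but not on $i$, $n$ or the particular law.

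\begin{lemma}
\label{cal}
For each $n$, let $\mathcal L_n$ be a set of $O(n^{p+2})$ checks of length $n$. There are a rule $(S_i)$, with ${\rm tr}\,S_i\le m\ell_i$, and predictable statistics $a_i\in\bR^m$ with the following property. For all $K$, $\beta$ and $P\in\cM_K(\beta)$, there is a random variable $\zeta\ge1$ with $\E_P\zeta^4\le C$ such that, a.s., for all $n$ and all $F\in\mathcal L_n$,
\begin{align}
\sum_{i=1}^n\|a_i-\mu_i(\beta)\|^2&\le\zeta^2n^{1-2\gamma},\label{calmean}\\
\left|\sum_{i=1}^n\langle F_i(S_i),\Sigma_i-S_i\rangle\right|&\le\zeta n^{1/2-\gamma}\left(1+\sum_{i=1}^n\|F_i(S_i)\|^2\right)^{1/2}.\label{calcov}
\end{align}
\end{lemma}

{\bf Proof.} Let $B_0=1+\sup\|\mu\|$. We forecast the first two moments of $y_i$ by a point of the nonempty compact convex set
$$\Theta_i=\{\theta=(a,\Gamma):\ \Gamma=\Gamma^T,\ \Gamma-aa^T\ge\ell_i^{-1}I,\ \|a\|\le B_0,\ {\rm tr}\,\Gamma\le m\ell_i\}.$$
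Let $\mathcal G_n$ consist of the sequences $f=(f_1,\ldots,f_n)$ of the two forms
\begin{align*}
f_i(\theta)&=\pm\big(0,F_i(\Gamma-aa^T)\big),&&F\in\mathcal L_n,\\
f_i(\theta)&=(2B_0)^{-1}\big(\mu_i(b)-a,0\big),&&b\in\cT_n.
\end{align*}
All these maps have norm at most one. Put $z_i=(y_i,y_iy_i^T){\bf 1}\{\|y_i\|\le i^{1/16}\}$. There is a constant $B$, depending only on $m$ and $B_0$, such that $z_i$ and all points of $\Theta_i$ have norm at most $Bi^{1/8}/2$. Let $\tau_n=n^{-3/8}/(2B)$ and $w_n=(2n^2|\mathcal G_n|)^{-1}$. Given forecasts $\theta_1,\ldots,\theta_i$, define
$$\Phi_i=\sum_{n\ge1}\sum_{f\in\mathcal G_n}w_n\prod_{j\le\min(i,n)}\big(1+\tau_n\langle f_j(\theta_j),z_j-\theta_j\rangle\big).$$
Every factor lies in $[1/2,3/2]$, so $0\le\Phi_i\le2^i$. We have $\Phi_i-\Phi_{i-1}=\langle U_i(\theta_i),z_i-\theta_i\rangle$, where
$$U_i(\theta)=\sum_{n\ge i}\sum_{f\in\mathcal G_n}w_n\tau_nf_i(\theta)\prod_{j<i}\big(1+\tau_n\langle f_j(\theta_j),z_j-\theta_j\rangle\big).$$
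This series converges uniformly, so $U_i$ is continuous in $\theta$ and predictable.

By Brouwer's theorem, the map that sends $\theta$ to the projection of $\theta+U_i(\theta)$ on $\Theta_i$ has a fixed point. At this point, the continuous function
$$\theta\mapsto\max_{\theta'\in\Theta_i}\langle U_i(\theta),\theta'-\theta\rangle$$
vanishes. Let $\theta_i=(a_i,\Gamma_i)$ be the first point of a fixed dense sequence in $\Theta_i$ at which this function is below $2^{-i}$. Put $S_i=\Gamma_i-a_ia_i^T$. This defines predictable statistics recursively.

Now fix $P\in\cM_K(\beta)$, and write $\mu_i=\mu_i(\beta)$. Let $\bar\theta_i=\E(z_i|\cF_{i-1})$ and $\theta_i^0=(\mu_i,\Sigma_i+\mu_i\mu_i^T)$. The moment assumption gives
\begin{equation}
\|\bar\theta_i-\theta_i^0\|\le2Ki^{-\gamma}.\label{bias}
\end{equation}
Since $\ell_i\to\infty$, there is $i_0=i_0(K)$ such that $\bar\theta_i\in\Theta_i$ a.s.\ for $i>i_0$. By the choice of $\theta_i$, $(\Phi_i+2^{-i})_{i\ge i_0}$ is a nonnegative supermartingale. Define $\Phi_i'$ in the same way as $\Phi_i$, with $\bar\theta_j-z_j$ in place of $z_j-\theta_j$. It is a nonnegative martingale. By the maximal inequality, $\Phi^*=1+\sup_i(\Phi_i+\Phi_i')$ satisfies $P(\Phi^*>t)\le C/t$.

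Fix $f\in\mathcal G_n$ and write $f_i=f_i(\theta_i)$. The corresponding products in $\Phi_n$ and $\Phi_n'$ are at most $\Phi^*/w_n$. We apply $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to both products and add the results:
$$\sum_{i=1}^n\langle f_i,\bar\theta_i-\theta_i\rangle\le4Bn^{3/8}\log(\Phi^*/w_n)+Bn^{-1/8}\sum_{i=1}^n\|f_i\|^2.$$
Here $\sum\|f_i\|^2\le\sqrt n\,(\sum\|f_i\|^2)^{1/2}$ and $\log(1/w_n)\le C\log(n+1)$. Together with \eqref{bias} and the Cauchy--Schwarz inequality, this gives
\begin{equation}
\sum_{i=1}^n\langle f_i,\theta_i^0-\theta_i\rangle\le\zeta_0n^{1/2-\gamma}\left(1+\sum_{i=1}^n\|f_i\|^2\right)^{1/2},\label{raw}
\end{equation}
where $\zeta_0=C(1+\log\Phi^*)\ge1$ has a bounded fourth moment.

Take $b\in\cT_n$ within $1/n$ of $\beta$, so that $\sum\|\mu_i(b)-\mu_i\|^2\le C$. With $x=(\sum\|\mu_i(b)-a_i\|^2)^{1/2}$, inequality \eqref{raw} for the second form of $f$ yields
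$$x^2-Cx\le C\zeta_0n^{1/2-\gamma}(1+x).$$
Thus $x\le C\zeta_0n^{1/2-\gamma}$, and \eqref{calmean} follows. Finally,
$$\Sigma_i-S_i=(\Sigma_i+\mu_i\mu_i^T-\Gamma_i)+(a_ia_i^T-\mu_i\mu_i^T).$$
The first term is handled by \eqref{raw} for the first form of $f$. The second has norm at most $2B_0\|a_i-\mu_i\|$, and is handled by \eqref{calmean} and the Cauchy--Schwarz inequality. This proves \eqref{calcov}, with $\zeta=C\zeta_0$. $\Box$

\medskip
{\bf Proof of Theorem \ref{main}.} Let $e_1,\ldots,e_p$ be the standard basis of $\bR^p$, and let $c_*=(1+\sup\|D\|)^{-2}$. Let $(f_j)_{j\ge1}$ be uniformly dense in the continuous functions from $\mathcal Z$ to $[0,1]$. We put two kinds of checks in $\mathcal L_n$. The first kind is
\begin{equation}
F_i(S)=c_*\ell_n^{-2}\,W_iD_i(b)e_je_k^TD_i(b)^TW_i,\label{checkA}
\end{equation}
for $b\in\cT_n$, $j,k\le p$, and each of the three choices $W_i=S^{-1}$, $W_i=(S_i')^{-1}$ and $W_i=I$. The second kind is
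\begin{equation}
F_i(S)=c_*\ell_n^{-2}\,{\bf 1}\{\|c_i\|\le\ell_n\}\,c_ie_k^TD_i(b)^TS^{-1},\label{checkB}
\end{equation}
for $b\in\cT_n$, $k\le p$ and $j,K\le n$, where $(c_i)$ is given by Lemma \ref{hedge} applied to $n$, $4K$, $b$ and $\phi=f_j(\xi_n(b))$. There are $O(n^{p+2})$ checks in all. Let $S_i$ and $a_i$ be given by Lemma \ref{cal}. Fix an admissible sequence, and let $\E$ and $\zeta$ refer to $P_n$.

\medskip
\emph{Step 1: proof of (a).} We apply \eqref{calcov} to \eqref{checkA}. Passing from $\cT_n$ to $\cT$ changes the sum below by at most $C\ell_n^3$. Hence, for $W_i=S_i^{-1}$, $(S_i')^{-1}$ or $I$,
\begin{equation}
\sup_{b\in\cT}\left\|\frac1n\sum_{i=1}^nD_i(b)^TW_i(\Sigma_i-S_i)W_iD_i(b)\right\|\le\chi_n:=C\zeta\ell_n^2n^{-\gamma}.\label{info}
\end{equation}
The first choice gives $\|M_n(b)-H_n(b)\|\le n\chi_n$. By \eqref{loss}, for all $b\in\cT$,
\begin{equation}
H_n(b)\le\overline H_n(b)+n\chi_n,\qquad M_n(b)\le\overline H_n(b)+2n\chi_n.\label{upper}
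\end{equation}
Since $\overline H_n\le Cn$, the sequence $J_n$ is tight and $\E\|\Delta_n\|^2=\E\,{\rm tr}\,M_n/n\le C$.

For any symmetric $W$, we have $S_i^{-1}\ge2W-WS_iW$. We use this with $W=(S_i')^{-1}$ and with $W=K^{-1}I$, and replace $S_i$ by $\Sigma_i$ on the right by means of \eqref{info}. This gives $H_n\ge2H_n'-M_n'-n\chi_n$ and, since $\Sigma_i\le KI$, also $H_n\ge K^{-1}G_n-n\chi_n$.

\medskip
\emph{Step 2: proof of (b).} Let $\tilde\beta_n$ be the first minimizer of $\sum_{i\le n}\|a_i-\mu_i(b)\|^2$ in $\cT_n$. Let $\mathcal B_n$ be the closed ball of radius $n^{-\gamma/2}$ about $\tilde\beta_n$. If $\mathcal B_n\subset\cT$ and $g_n$ has exactly one root in $\mathcal B_n$, let $\hat\beta_n$ be this root. Otherwise, let $\hat\beta_n=\tilde\beta_n$.

By $(M_2)$, the triangle inequality and \eqref{calmean},
$$c_0^2\lambda_{\min}(G_n)\|\tilde\beta_n-\beta_n\|^2\le\sum_{i=1}^n\|\mu_i(\tilde\beta_n)-\mu_i\|^2\le C\zeta^2n^{1-2\gamma}.$$
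Assume $(D)$. Then $\tilde\beta_n-\beta_n=O_P(n^{-\gamma})$, and $J_n^{-1}=O_P(1)$ by (a). The derivative of $g_n$ at $\beta_n$ is $-H_n$ plus a martingale term of order $O_P(\ell_n\sqrt n)$. By $(M_1)$, this derivative and $H_n(b)$ are Lipschitz in $b$, with constant $C\ell_n\sum(1+\|y_i\|)=O_P(n\ell_n)$. Therefore, uniformly on $\mathcal B_n$,
$$\partial g_n(b)/\partial b^T=-H_n+o_P(n),\qquad H_n(b)=H_n+o_P(n).$$
The map $b\mapsto b+H_n^{-1}g_n(b)$ thus has Lipschitz constant $o_P(1)$ on $\mathcal B_n$, and it moves $\beta_n$ by $J_n^{-1}\Delta_n/\sqrt n$. With probability tending to one, it is a contraction of $\mathcal B_n$ into itself. Its fixed point is $\hat\beta_n$, and both expansions in (b) follow.

For the last assertion, $(M_2)$ implies $G_n(b)\le c_0^{-2}G_n$ for all $b$. By \eqref{upper}, $\hat J_n\le Kc_0^{-2}G_n/n+\chi_n$, which gives $(D)$.

\medskip
\emph{Step 3: the quasi-likelihood ratio.} Fix $h$. Let $\bar\eps_i$ be $y_i{\bf 1}\{\|y_i\|\le n^{1/4}\}$ minus its conditional mean, and put
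$$t_i=n^{-1/2}S_i^{-1}D_ih,\qquad u_i=t_i^T\bar\eps_i,\qquad L_n=\prod_{i=1}^n(1+u_i).$$
Then $\|t_i\|\le C\ell_nn^{-1/2}$ and $|u_i|\le C\ell_nn^{-1/4}$. We take $n$ so large that $|u_i|\le1/2$. Thus $L_n>0$ and $\E L_n=1$. The moment assumption gives $\E(\|\eps_i-\bar\eps_i\|^2|\cF_{i-1})\le Kn^{-4\gamma}$, and hence
\begin{equation}
\|\E(\eps_i\bar\eps_i^T|\cF_{i-1})-\Sigma_i\|+\|\E(\bar\eps_i\bar\eps_i^T|\cF_{i-1})-\Sigma_i\|\le Cn^{-2\gamma}.\label{trunc}
\end{equation}
It follows that $\sum u_i=h^T\Delta_n+o_P(1)$, and that
$$q_n:=\sum_{i=1}^n\E(u_i^2|\cF_{i-1})=h^TM_nh/n+O(\ell_n^2n^{-2\gamma}),\qquad q_n\le C\ell_n^2.$$
Moreover, $\E(\sum u_i^2-q_n)^2\le\sum\E u_i^4\le C\ell_n^4n^{-1/2}$ and $\sum\E|u_i|^3\le C\ell_n^3n^{-1/4}$. Expanding the logarithm and using (a), we obtain
\begin{equation}
\log L_n=h^T\Delta_n-\tfrac12h^TJ_nh+o_P(1).\label{laq}
\end{equation}

The product of the factors $(1+u_i)^2/[1+\E(u_i^2|\cF_{i-1})]$ has mean one, so $\E(L_n^2e^{-q_n})\le1$. In particular,
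\begin{equation}
\E L_n^2\le\exp(C\ell_n^2)=n^{o(1)}.\label{second}
\end{equation}
On $\{\chi_n\le1\}$ we have $q_n\le C$ by \eqref{upper}, so $\E(L_n^2;\chi_n\le1)\le C$. Also, $\E(L_n;\chi_n>1)\le(\E L_n^2\,\E\chi_n)^{1/2}\to0$. Thus $(L_n)$ is uniformly integrable. By \eqref{laq}, along the subsequence in (c), $\E[f(\xi_n(b_n))L_n]$ tends to the right side of \eqref{third}.

\medskip
\emph{Step 4: comparison with the model.} Let $d\widetilde P=L_n\,dP_n$, with expectation $\tE$. This law is equivalent to $P_n$, but in general it does not belong to the model, because $S_i\ne\Sigma_i$. Fix $j$ and put $\phi=f_j(\xi_n(b_n))$. We show that nevertheless
\begin{equation}
\tE\phi\le\sup_{Q\in\cM_{4K}(b_n)}\E_Q\phi+o(1).\label{transfer}
\end{equation}

Under $\widetilde P$, the conditional law of $y_i$ is $\tilde\nu_i=(1+u_i)\nu_i$, which belongs to $\cN_{2K}$ by Lemma \ref{tilt}. Let $d_i=\mean(\tilde\nu_i)-\mu_i(b_n)$. We have
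$$\mean(\tilde\nu_i)=\mu_i+\E(\eps_i\bar\eps_i^T|\cF_{i-1})t_i,\qquad\mu_i(b_n)=\mu_i+S_it_i+O(1/n).$$
By \eqref{trunc} and $(M_1)$, uniformly in $i\le n$,
\begin{equation}
d_i=n^{-1/2}(\Sigma_i-S_i)S_i^{-1}D_i(b_n)h+O(\ell_nn^{-1/2-2\gamma}),\qquad\|d_i\|\le\frac{C\ell_n}{\sqrt n}.\label{drift}
\end{equation}

Let $\rho=\rho_{2K}$, and take $n\ge\max(j,K)$ so large that $\|d_i\|\le\rho/2$. By Lemma \ref{tilt}, $\mu_i(b_n)$ is then an interior point of the set of means of $\cN_{4K}$. So $\cM_{4K}(b_n)$ is nonempty, and \eqref{super} holds for all $\nu\in\cN_{4K}$, for the functions $v_i$ and $c_i$ attached to $(n,4K,b_n,\phi)$. Define
$$\bar v_i=\int v_i\,d\tilde\nu_i,\qquad\sigma_i^2=\int(v_i-\bar v_i)^2d\tilde\nu_i,\qquad\delta_i=v_{i-1}+n^{-2}+c_i^Td_i-\bar v_i.$$
By \eqref{super}, $\delta_i\ge0$. Since $\tE\bar v_i=\tE v_i$, summation gives
\begin{equation}
\tE\phi=v_0+n^{-1}+\tE\sum_{i=1}^nc_i^Td_i-\tE\sum_{i=1}^n\delta_i.\label{tele}
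\end{equation}

We now bound the coefficients $c_i$. If $c_i\ne0$, use Lemma \ref{tilt} to move the mean of $\tilde\nu_i$ by $-\rho c_i/\|c_i\|$, and call the resulting law $\nu'$. The bounds on its density and \eqref{super} give
$$\bar v_i-\sigma_i\le\int v_i\,d\nu'\le\bar v_i+\delta_i-\rho\|c_i\|.$$
Hence $\rho\|c_i\|\le\delta_i+\sigma_i$. Since $\sigma_i\le1$ and $\delta_i\le2+\rho\|c_i\|/2$, we deduce that
\begin{equation}
\|c_i\|\le6/\rho,\qquad\delta_i\le5,\qquad\rho^2\|c_i\|^2\le10\delta_i+2\sigma_i^2.\label{cbound}
\end{equation}
Put $A=\tE\sum\|c_i\|^2$ and $R=\tE\sum|c_i^Td_i|$. By \eqref{drift}, $R\le C\ell_n\sqrt A$, and by \eqref{tele}, $\tE\sum\delta_i\le2+R$. As $v_{i-1}^2-\bar v_i^2\le2(\delta_i+|c_i^Td_i|)$, we also have
$$\tE\sum_{i=1}^n\sigma_i^2=\tE\sum_{i=1}^n(v_i^2-\bar v_i^2)\le1+\tE\sum_{i=1}^n(v_{i-1}^2-\bar v_i^2)\le5+4R.$$
Now \eqref{cbound} yields $A\le C(1+\ell_n\sqrt A)$, and therefore
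\begin{equation}
\tE\sum_{i=1}^n\|c_i\|^2\le C\ell_n^2.\label{energy}
\end{equation}

For large $n$, the indicator in \eqref{checkB} equals one by \eqref{cbound}, and these checks satisfy $\|F_i(S_i)\|\le\|c_i\|$. We apply \eqref{calcov} to the leading term of \eqref{drift}, and the Cauchy--Schwarz inequality to the remainder. This gives, a.s.,
$$\left|\sum_{i=1}^nc_i^Td_i\right|\le C\ell_n^2n^{-\gamma}\,\zeta\left(1+\sum_{i=1}^n\|c_i\|^2\right)^{1/2}.$$
By \eqref{second}, $\tE\zeta^2\le(\E L_n^2\,\E\zeta^4)^{1/2}=n^{o(1)}$. Together with \eqref{energy}, this shows that $\tE|\sum c_i^Td_i|\le n^{-\gamma+o(1)}$. By \eqref{tele}, $\tE\phi\le v_0+o(1)$, and \eqref{transfer} follows from the last assertion of Lemma \ref{hedge}.

\medskip
\emph{Step 5: choice of $Q_n$.} By uniform approximation and affine rescaling, \eqref{transfer} holds for $\phi=f(\xi_n(b_n))$, for every continuous $f$. Fix $k$, let ${\bf f}=(f_1,\ldots,f_k)^T$, and put
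$$x_n=\tE\,{\bf f}(\xi_n(b_n)),\qquad\mathcal K_n=\{\E_Q\,{\bf f}(\xi_n(b_n)):Q\in\cM_{4K}(b_n)\}.$$
The set $\mathcal K_n\subset[0,1]^k$ is nonempty and convex, so
$${\rm dist}(x_n,\mathcal K_n)=\max_{\|\lambda\|\le1}\left(\lambda^Tx_n-\sup_{x\in\mathcal K_n}\lambda^Tx\right).$$
For each $\lambda$, the expression in parentheses has upper limit at most zero, by \eqref{transfer}. It is also Lipschitz in $\lambda$, uniformly in $n$. Hence the distance tends to zero. Letting $k$ grow slowly with $n$, we obtain $Q_n\in\cM_{4K}(b_n)$ such that
$$\E_{Q_n}f(\xi_n(b_n))-\tE f(\xi_n(b_n))\to0$$
for each $f=f_j$, and therefore for every continuous $f$. With the conclusion of Step 3, this proves (c). $\Box$

\begin{remark}
\label{borel}
{\rm The checks \eqref{checkB} are only universally measurable, and the same is true of the resulting GEE. They are not used for (a), (b) or the case $f=1$ of (c), and hence not for the validity of $(\hat\beta_n,\hat J_n)$. If they are left out and $(S_i')$ is Borel, the whole construction is Borel.}
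\end{remark}

\section{Attaining the Quasi-Score Bound}
\label{attain}

Let $\cP$ be any class of laws, each of which belongs to some $\cM_K(\beta)$. Suppose that, under each $P\in\cP$, $\overline H_n/n$ tends in probability to a constant matrix $\mathcal I(P)>0$. We call $(T_n,\hat\eta_n)$ \emph{efficient on $\cP$} if, under each $P\in\cP$, $\hat\eta_n$ tends in probability to a constant $\eta$, and $(T_n,\hat\eta_n)$ is valid at $(\beta,\eta)$ with variance $\mathcal I(P)^{-1}$. For a rule $(S_i)$, consider the following averaged form of $(A_1)$:
$$(A_1')\qquad\frac1n\sum_{i=1}^n\|(S_i^{-1}-\Sigma_i^{-1})D_i\|^2\to0\quad\mbox{in probability, for every }P\in\cP.$$

\begin{theorem}
\label{adapt}
(a) If some procedure is efficient on $\cP$, then some rule satisfies $(A_1')$.

(b) If some rule satisfies $(A_1')$, then there is a GEE for which $(\hat\beta_n,\hat J_n)$ is efficient on $\cP$. It can be taken Borel if the given rule is Borel.
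\end{theorem}

{\bf Proof.} (a) Take the rule that Corollary \ref{est} provides for the efficient procedure. Under each $P\in\cP$, it satisfies $H_n\ge\overline H_n-o_P(n)$ and $M_n=H_n+o_P(n)$. Hence the sum in \eqref{loss} is $o_P(n)$. Since $\Sigma_i\ge K^{-1}I$, this is $(A_1')$.

(b) Apply Theorem \ref{main} with the given rule as $(S_i')$. By \eqref{loss} and $(A_1')$, $2H_n'-M_n'=\overline H_n-o_P(n)$. Theorem \ref{main}(a) then gives $J_n\to\mathcal I(P)$ in probability. Condition $(D)$ holds because $\overline H_n\le KG_n$, so $\hat J_n\to\mathcal I(P)$ as well. The result follows from the last assertion of Corollary \ref{est} and Remark \ref{borel}. $\Box$

\medskip
We end with an example in which $(A_1')$ can be decided exactly. Take $p=1$, $\mathcal Y=\bR^2$, a constant covariate and $\mu(\beta)=(\beta,0)^T$. Let $R_{\pm1}$ be the $2\times2$ correlation matrices with off-diagonal entry $\pm1/2$. For $s\in\{-1,1\}^{\mathbb N}$, let $P_{\beta,s}$ be the law under which the $y_i$ are independent and $N(\mu(\beta),R_{s_i})$. Then
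$$\Sigma_i^{-1}D_i=(4/3,\,-2s_i/3)^T,\qquad\mathcal I(P_{\beta,s})=4/3.$$
A set $\cS$ of sign sequences has \emph{packing dimension zero} if, for every $\epsilon>0$, there are sets $\mathcal W_n\subset\{-1,1\}^n$ with $1\le|\mathcal W_n|\le e^{\epsilon n}$ such that each $s\in\cS$ has $(s_1,\ldots,s_n)\in\mathcal W_n$ for all large $n$. The link between this dimension and prediction is known (Athreya et al., 2007). Theorem \ref{adapt} carries it over to all valid estimators.

\begin{prop}
\label{dim}
There is a procedure that is efficient on $\{P_{\beta,s}:\beta\in\cT,\ s\in\cS\}$ if and only if $\cS$ has packing dimension zero.
\end{prop}

{\bf Proof.} Suppose that there is an efficient procedure, so that some rule satisfies $(A_1')$. Put $\hat s_i=1$ if the second entry of $S_i^{-1}D_i$ is negative, and $\hat s_i=-1$ otherwise. When $\hat s_i\ne s_i$, the $i$th term of $(A_1')$ is at least $4/9$. Fix $\beta$. For each $s\in\cS$, bounded convergence gives
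\begin{equation}
\frac1n\sum_{i=1}^nP_{\beta,s}(\hat s_i\ne s_i)\to0.\label{err}
\end{equation}
The law of $\hat s_i$ depends only on $s_1,\ldots,s_{i-1}$. Let $\psi(s_1,\ldots,s_{i-1})$ be a most probable value of $\hat s_i$. Whenever $\psi$ fails to predict $s_i$, the $i$th term of \eqref{err} is at least $1/2$. So $\psi$ makes $o(n)$ errors on the first $n$ terms of each $s\in\cS$. A word is determined by the positions of these errors. Hence we can take for $\mathcal W_n$ the words with at most $\delta n$ errors, whose number is $\sum_{k\le\delta n}\binom nk\le e^{\epsilon n}$ for small $\delta$.

Conversely, let $\mathcal W_{n,k}$ be the sets corresponding to $\epsilon=1/k$, and extend their words by ones. Let $\Pi$ be the mixture of the uniform laws on these sets, with weights $2^{-k}/[n(n+1)]$. For $s\in\cS$, the $\Pi$-probability of the prefix $(s_1,\ldots,s_n)$ is $e^{-o(n)}$. Give $s$ the prior $\Pi$, give $\beta$ an independent uniform prior on $\cT$, and let $\pi_i$ be the predictive law of $y_i$.

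Fix $P_{\beta,s}$ with $s\in\cS$. Restrict the mixture to the true prefix and to parameters within $n^{-1/2}$ of $\beta$. Jensen's inequality and the chain rule for the Kullback--Leibler divergence give
$$\sum_{i=1}^n\E\,{\rm KL}(\nu_i\,\|\,\pi_i)\le o(n)+O(\log n).$$
By Pinsker's inequality, the average expected total variation distance between $\nu_i$ and $\pi_i$ tends to zero. The two families $\{N(\mu(b),R_1):b\in\cT\}$ and $\{N(\mu(b),R_{-1}):b\in\cT\}$ are a positive distance apart in total variation. Let $\hat s_i$ be the sign of the family nearer to $\pi_i$, with $\hat s_i=1$ in case of a tie. Then \eqref{err} holds, so the Borel rule $S_i=R_{\hat s_i}$ satisfies $(A_1')$. Theorem \ref{adapt}(b) completes the proof. $\Box$

\begin{remark}
{\rm The restriction to countably many procedures in Corollary \ref{est} cannot be removed. In this example, each single sequence $s$ has an efficient procedure. A GEE satisfying the corollary for all of them would satisfy $(A_1')$ for all $s$, by the proof of Theorem \ref{adapt}(a). The first half of the last proof would then give $\{-1,1\}^{\mathbb N}$ packing dimension zero. This is false, by the Borel--Cantelli lemma applied to fair random signs.}
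\end{remark}

\section*{References}
{\small
\begin{description}
\item Athreya, K.B., Hitchcock, J.M., Lutz, J.H. and Mayordomo, E. (2007). Effective strong dimension in algorithmic information and computational complexity. \emph{SIAM J. Comput.} 37, 671--705.
\item Balan, R.M., Dumitrescu, L. and Schiopu-Kratina, I. (2010). Asymptotically optimal estimating equation with strongly consistent solutions for longitudinal data. \emph{Math. Methods Statist.} 19, 93--120.
\item Bertsekas, D.P. and Shreve, S.E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.
\item Bouchard, B. and Nutz, M. (2015). Arbitrage and duality in nondominated discrete-time models. \emph{Ann. Appl. Probab.} 25, 823--859.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34, 305--334.
\item Clerico, E. (2024). On the optimality of coin-betting for mean estimation. arXiv:2412.02640.
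\item Clerico, E. (2026). Sequential testing of conditionally constrained hypotheses. arXiv:2606.06769.
\item de la Pe\~na, V.H., Klass, M.J. and Lai, T.L. (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. \emph{Ann. Probab.} 32, 1902--1933.
\item Dumitrescu, L. and Schiopu-Kratina, I. (2017). Strong consistency and optimality for generalized estimating equations with stochastic covariates. arXiv:1711.04990.
\item Dumitrescu, L. and Schiopu-Kratina, I. (2020). Asymptotic results with estimating equations for time-evolving clustered data. arXiv:2011.14017.
\item Foster, D.P. and Vohra, R.V. (1998). Asymptotic calibration. \emph{Biometrika} 85, 379--390.
\item Heyde, C.C. (1997). \emph{Quasi-Likelihood and Its Application}. Springer.
\item Jiang, J., Luan, Y. and Wang, Y.-G. (2007). Iterative estimating equations: linear convergence and asymptotic properties. \emph{Ann. Statist.} 35, 2233--2260.
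\item Klaassen, C.A.J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.
\item Levin, L.A. (1976). Uniform tests of randomness. \emph{Soviet Math. Dokl.} 17, 337--340.
\item Liang, K.-Y. and Zeger, S.L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.
\item Qu, A., Lindsay, B.G. and Li, B. (2000). Improving generalised estimating equations using quadratic inference functions. \emph{Biometrika} 87, 823--836.
\item Robinson, P.M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.
\item \emph{Semiparametric efficiency bounds for moment restriction models with time series observations} (2026). arXiv:2612.30007.
\item Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.
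\item Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. \emph{Proceedings of AISTATS 2005}, 365--372.
\item Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. \emph{Ann. Statist.} 24, 405--422.
\item Young, E.H. and Shah, R.D. (2024). Sandwich regression for accurate and robust estimation in generalized linear multilevel and longitudinal models. arXiv:2412.06119.
\end{description}}

\end{document}
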